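# Constant-Amplitude Frequency Estimation with Random Phases: Resolution of Order 1/(N log L)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely spaced the frequencies of constant-amplitude (CA) sinusoids can be if they are to be estimated from $N$ samples in each of $L$ channels, with independent uniform phases. Parameter counting allows fewer than $2N$ sinusoids for exact recovery of all unknowns. We show that frequency estimation obeys a different law. For bounded amplitude ratios, noise variance at most $N$ times the weakest power, and $L$ above a constant and $\ln^2N$, the minimax resolution is of order $1/(N\ln L)$. The lower bound holds for every estimator, even without noise, with constants independent of $N$. A polynomial-time cumulant method attains it. In the noiseless case, the semidefinite program SACA of Wu, Yang, and Xu attains it within a factor $O((\ln\ln L)^2)$, for arbitrary amplitudes. We also determine the order of the logarithm of the number of channels that SACA needs at high accuracy.

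**Keywords.** Frequency estimation, constant modulus, resolution limit, minimax lower bound, Hankel–Toeplitz matrices.

**MSC codes.** 62M15, 62C20, 15B05, 90C22

## 1. Introduction

Let $a_n(f)=[1,e^{i2\pi f},\dots,e^{i2\pi(n-1)f}]^T$ and $a=a_N$, where $N\ge2$. Suppose that we observe
$$
y_l=\sum_{k=1}^K b_ke^{i\phi_{k,l}}a(f_k)+e_l,\qquad l=1,\dots,L. \tag{1.1}
$$
The frequencies $f_k\in\mathbb T=\mathbb R/\mathbb Z$ and the amplitudes $b_k>0$ are common to all channels. Throughout, the phases are i.i.d. uniform, and the noise vectors $e_l\sim\mathcal{CN}(0,\sigma I)$, $\sigma\ge0$, are independent of each other and of the phases. In array processing, (1.1) describes $L$ snapshots of $K$ constant-modulus sources on a uniform linear array with $N$ sensors.

Wu, Yang, and Xu [1] introduced a convex method for this model, called SACA. They proved exact noiseless recovery at a frequency separation of about $4/N$, and they observed recovery of slightly more than $N$ frequencies in simulations. They also counted unknowns to obtain the necessary condition
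$$
N\ge K\left(\tfrac12+\tfrac1L\right), \tag{1.2}
$$
and inferred that their bound on the number of samples per channel leaves little room for improvement.

Condition (1.2) counts the $KL$ phases among the unknowns and asks for exact recovery. We ask how far one can go when only the frequencies and amplitudes are wanted, to a prescribed accuracy. Let $\Delta\le1/N$ be the minimum separation, and put
$$
\rho=\frac1{N\Delta},\qquad \gamma=\ln(e+\sigma\Delta).
$$
There may be as many as $\rho N$ frequencies. Our contributions are as follows.

1. For $\rho$ above an absolute constant, every estimator needs $L\ge e^{c\rho\gamma}$ channels in the worst case. This holds for known unit amplitudes and includes the case $\sigma=0$ (see Section 2).
2. For amplitudes in a fixed range $[1,B]$, a polynomial-time estimator locates every frequency from $e^{O(\rho\gamma)}\ln N$ channels. Hence, for $\sigma\le N$ and large $L\ge\ln^2N$, the resolution limit is of order $1/(N\ln L)$. In particular, order $N\ln L$ frequencies can be resolved (see Section 3).
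3. Without noise, SACA itself succeeds at separation $C(\ln\ln L)^2/(N\ln L)$ for large $L$, using matrices of order $O(1/\Delta)$. Our bound on $\ln L$ for SACA is sharp up to a constant factor when $\rho$ is large and high accuracy is required (see Section 4).

### 1.1. Relations to Prior Art

Identifiability results for CA signals [2] and the guarantees in [1] concern exact recovery, with $K<2N$. It is known that independent non-Gaussian sources can be identified in larger numbers from the exact distribution of the data. Cumulant versions of MUSIC do this for arrays [3, 4], and two sensors suffice for blind identification [5]. The use of high-order cumulants in Section 3 comes from this literature. Our contribution there is the number of channels needed when the cumulant order grows.

Finite-sample bounds are known for underdetermined independent component analysis (ICA). The upper bound of Goyal, Vempala, and Xiao [6] contains $K$ raised to a power exceeding the tensor order. For Vandermonde columns that order is at least proportional to $K/N$, so a bound of this form has an additional factor $\ln K$ in the exponent. Anderson et al. [7] obtained exponential lower bounds in low dimension, for Poisson sources in Gaussian noise.

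The closest work known to us is that of Xiao et al. [8], who give exponential sample-size bounds for estimating the common rotation of equally spaced ICA directions. We treat arbitrary unknown separated frequencies and find the order of the exponent for every number of sensors. The main new tool is a smoothing inequality for CA signals whose constant does not depend on the dimension (Lemma 2.3).

We use several established ideas. The lower bound combines moment matching, as in mixture estimation [9], with Assouad's method [10]. Lemma 2.3 combines Malliavin's integration by parts [11] with spectral averaging in the manner of Wegner [12]. Lemma 3.3 is a stability statement for MUSIC of the kind proved in [13]. Section 4 uses a localized form of the classical inversion of the support function of a planar zonoid [14].

### 1.2. Notation

For $f\in\mathbb T$, $|f|$ is the distance to the nearest integer. We identify the parameters with the measure $\mu=\sum_kb_k\delta_{f_k}$. The class $\mathcal M(\Delta)$ consists of such measures with $K\ge1$ and $|f_j-f_k|\ge\Delta$ for $j\ne k$. Its subclass with $1\le b_k\le B$ is $\mathcal M(\Delta,B)$.

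The letters $c,C,\rho_0$ denote positive absolute constants that may change between occurrences. We do not optimize them. The norm $\|\cdot\|$ is the Euclidean or spectral norm. Derivatives on $\mathbb C^N$ are real derivatives, with inner product $\langle x,y\rangle=\operatorname{Re}x^Hy$. A *test function* is a smooth real function that is bounded together with all its derivatives. Total variation distance is denoted by TV.

## 2. A Lower Bound for All Estimators

### 2.1. Definition of Accuracy and Main Result

**Definition 2.1.** Let $0<\varepsilon\le1/100$, $\mu\in\mathcal M(\Delta)$, and $I_k=\{f:|f-f_k|\le\varepsilon\Delta\}$. A nonnegative measure $\hat\mu$ is *$\varepsilon$-accurate* if
$$
\sum_k|\hat\mu(I_k)-b_k|+\hat\mu\Big(\mathbb T\setminus\bigcup_kI_k\Big)\le\varepsilon\sum_kb_k. \tag{2.1}
$$

**Theorem 2.2.** *Let $N\ge2$, $\rho\ge\rho_0$, $\sigma\ge0$, and $L\le e^{c\rho\gamma}$. For every estimator there is a $\mu\in\mathcal M(\Delta,1)$ with $K=2N\lfloor\rho/3\rfloor$ for which the estimate fails to be $1/100$-accurate with probability at least $1/3$.*

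The estimator may know $K$, $\sigma$, and the amplitudes. The bound also applies when some samples are missing.

### 2.2. Proof of Theorem 2.2

Call a set $\{t+j/N:0\le j<N\}$ a *comb*. The first lemma shows that the sinusoids on a fixed number of combs smooth the distribution of the data as noise would.

**Lemma 2.3.** *Let $G=\sum_ke^{i\phi_k}a(f_k)$, where the $f_k$ run through $14$ combs and the phases are i.i.d. uniform. There is an absolute constant $C_0$ such that, for every test function $h$ and every $v\in\mathbb C^N$,*
$$
|\mathbb E\,\partial_vh(G)|\le C_0\|h\|_\infty\|v\|_\infty .
$$

*Proof.* See Appendix A. ∎

The second lemma provides two separated node sets with many equal moments.

**Lemma 2.4.** *For every integer $J\ge10$ there are $x^+,x^-\in\mathbb R^{2J+1}$, indexed by $-J,\dots,J$, such that:*

1. *$|x_k^\pm-k|\le1/6$ for all $k$;*
2. *every symmetric polynomial of degree at most $J$ takes the same value at $x^+$ and $x^-$;*
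3. *$|x_k^+-x_k^-|\ge1/5$ for at least a quarter of the indices.*

*Proof.* See Appendix B. ∎

To prove the theorem, set
$$
C_1=(eC_0^2+1)^{1/2},\qquad \tau=e^{3C_1+1},\qquad \theta=\frac1{2\pi\tau},
$$
so that $60C_1\theta\le1$. Let $R=\lfloor\rho/3\rfloor$, $K_0=RN$, and $r=\lfloor R/14\rfloor$. For large $\rho_0$ we have $r\ge R/15$.

**The configurations.** We use $K_0$ fixed frequencies $(k+\frac12)/K_0$, which form $R$ combs, and $K_0$ movable frequencies $(k+\xi_k)/K_0$ with $|\xi_k|\le1/6$. All amplitudes equal one. The separation is at least $1/(3K_0)\ge\Delta$. The movable frequencies are arranged in groups of size $m\le\theta R\gamma$, and each group is controlled by one sign.

- *Case 1: $\theta\gamma<N$.* Let $m=2J+1$ be the largest odd integer not exceeding $\theta R\gamma$. Then $m<K_0$, and $J\ge\max(10,\theta R\gamma/3)$ for large $\rho_0$. Form $\lfloor K_0/m\rfloor$ disjoint groups of consecutive indices. They cover at least $K_0/2$ indices. The group centered at $k_0$ has frequencies $(k_0+x_k^\pm)/K_0$, according to its sign. Put $\xi_k=0$ outside the groups.
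- *Case 2: $\theta\gamma\ge N$.* Use one group with $m=K_0$, and let all $\xi_k$ equal $1/6$ or all equal $-1/6$.

Call an index *active* if its two possible frequencies differ by at least $1/(5K_0)$. In both cases at least $K_0/8=K/16$ indices are active.

**The effect of changing one sign.** Fix all signs but one. A channel then has the form $S^\pm+W$. Here $S^\pm$ is the contribution of the remaining group, and $W$ is independent of $S^\pm$ with a law that does not depend on the sign. For a test function with $\|h\|_\infty\le1$, put $H(x)=\mathbb Eh(x+W)$.

The vector $W$ contains $r$ independent summands $G_1,\dots,G_r$, each made of $14$ fixed combs and a $\mathcal{CN}(0,(\sigma/r)I)$ vector. Apply either Lemma 2.3 to the combs or Gaussian integration by parts to the noise. This shows that the operator $h\mapsto\mathbb E\,\partial_vh(\cdot+G_j)$ has norm at most $\beta\|v\|_\infty$ for the supremum norm, where
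$$
\beta=\min\big(C_0,\sqrt{2rN/\sigma}\big)\le\min\big(C_0,(\sigma\Delta)^{-1/2}\big)\le C_1e^{-\gamma/2}.
$$
Convolutions commute with derivatives. Assigning one derivative to each summand therefore gives
$$
|D^jH(x)[v_1,\dots,v_j]|\le\beta^j\|v_1\|_\infty\cdots\|v_j\|_\infty,\qquad 0\le j\le r. \tag{2.2}
$$

Let $S$ be the contribution of the group at arbitrary positions, and define
$$
F=\sum_{j<r}\frac1{j!}\,\mathbb E\,D^jH(0)[S,\dots,S].
$$
Since $\|S\|_\infty\le m$, Taylor's theorem yields
$$
|\mathbb EH(S)-F|\le\Big(\frac{e\beta m}r\Big)^r\le\big(15eC_1\theta\gamma e^{-\gamma/2}\big)^r\le e^{-r\gamma/4}. \tag{2.3}
$$
The last step uses $\gamma e^{-\gamma/4}\le4/e$.

In Case 2, regard $F$ as a function of the common frequency shift. It is a trigonometric polynomial of degree at most $(r-1)(N-1)<K_0$, and it has period $1/K_0$. It is therefore constant.

In Case 1, $F$ is a symmetric function of the real variables $x_k$, because the phases are i.i.d. Substitute
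$$
S=\sum_k\sum_{d\ge0}\frac{x_k^d}{d!}\,e^{i\phi_k}K_0^{-d}a^{(d)}(k_0/K_0),\qquad \|K_0^{-d}a^{(d)}\|_\infty\le(2\pi/R)^d .
$$
This gives $F=\sum_dF_d$, where $F_d$ is a symmetric homogeneous polynomial of degree $d$. If all $|x_k|\le m/2$, then (2.2) and $\pi m\tau/R\le\gamma/2$ imply
$$
\sum_d|F_d(x)|\tau^d\le\exp\big(\beta me^{\pi m\tau/R}\big)\le e^{C_1m}\le e^{3C_1J}.
$$
Hence $\sum_{d>J}|F_d(x^\pm)|\le e^{-J}$. The terms with $d\le J$ agree at $x^+$ and $x^-$ by Lemma 2.4.

Combine these facts with (2.3) and take the supremum over $h$. The two laws of one channel satisfy
$$
\mathrm{TV}\le e^{-r\gamma/4}+e^{-\theta R\gamma/3}\le2e^{-2c\rho\gamma}
$$
for a suitable $c$. For $L\le e^{c\rho\gamma}$ independent channels the distance is at most $2e^{-c\rho}\le1/10$.

**Reduction to testing.** Draw the signs independently and uniformly. For an active index $k$, let $I_k^\pm$ be the arcs of radius $\Delta/100$ about its two possible frequencies. These arcs are disjoint from each other and from the arcs of all other frequencies. Guess the sign of the group by choosing the arc of larger $\hat\mu$-mass.

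By the TV bound, each guess is wrong with probability at least $0.45$. If the true sign is $s$ and the guess is wrong, the index contributes at least
$$
|\hat\mu(I_k^s)-1|+\hat\mu(I_k^{-s})\ge1
$$
to the left side of (2.1). The fraction of wrong guesses is at least $1/6$ with probability at least $(0.45-\frac16)/\frac56>\frac13$. On that event the left side of (2.1) is at least $K/96$. Some fixed choice of signs thus has failure probability at least $1/3$, completing the proof. ∎

## 3. A Cumulant-Based Estimator

### 3.1. Algorithm and Guarantee

Let $D_m(f)=m^{-1}\sum_{j=0}^{m-1}e^{i2\pi jf}$. Consider the beamformer outputs $z_l(t)=a(t)^Hy_l/N$ and their moments $m_j(t)=\mathbb E|z_l(t)|^{2j}$. We use the classical product formula
$$
\mathcal B(w):=\sum_{j\ge0}\frac{w^j}{j!^2}=\prod_{s\ge1}\Big(1+\frac{4w}{j_{0,s}^2}\Big), \tag{3.1}
$$
where $j_{0,1}=2.4048\ldots<j_{0,2}<\cdots$ are the positive zeros of the Bessel function $J_0$. It shows that $\sum_s4/j_{0,s}^2=1$. It also shows that the coefficient $\alpha_p$ of $w^p$ in $\ln\mathcal B$ satisfies $|\alpha_p|\ge(2/3)^p/p\ge3^{-p}$.

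Computing $\mathbb E\exp(2\sqrt w\operatorname{Re}z_l(t))$ by circular symmetry and by independence gives
$$
F_t(w):=\sum_{j\ge0}\frac{m_j(t)}{j!^2}w^j=e^{\sigma w/N}\prod_k\mathcal B\big(wb_k^2|D_N(t-f_k)|^2\big). \tag{3.2}
$$
For $p\ge2$ the noise does not affect the coefficient of $w^p$ in $\ln F_t$, and
$$
\kappa(t):=\alpha_p^{-1}[w^p]\ln F_t(w)=\sum_kb_k^{2p}|D_N(t-f_k)|^{2p}. \tag{3.3}
$$
The left side is a polynomial in $m_1(t),\dots,m_p(t)$.

Set $n=2\lceil4/\Delta\rceil\le9/\Delta$, $p=\lceil54\rho\rceil$, $n_0=2pN$, and $t_s=s/n_0$ for $0\le s<n_0$. Write $|D_N(t)|^{2p}=\sum_jw_je^{i2\pi jt}$.

> **Algorithm 3.1.**
>
> 1. Estimate every $m_j(t_s)$, $1\le j\le p$, by the median of the sample means over $\lceil8\ln(pn_0/\delta)\rceil$ equal groups of channels.
> 2. Substitute these estimates in (3.3) to obtain $\hat\kappa(t_s)$.
> 3. Form the $n\times n$ Toeplitz matrix
> $$\hat T_{j,k}=\frac1{n\,w_{j-k}\,n_0}\sum_s\hat\kappa(t_s)e^{i2\pi(j-k)t_s}.$$
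> 4. Apply MUSIC to $\hat T$ as specified in Appendix C, with tolerance $\eta=c\varepsilon B^{-2p}$.

The algorithm uses $\Delta$, $B$, $\varepsilon$, and $\delta$. It does not use $K$ or $\sigma$.

**Theorem 3.1.** *Let $N\ge2$, $\rho\ge1$, $\sigma\ge0$, $\mu\in\mathcal M(\Delta,B)$, $0<\varepsilon\le1/100$, and $0<\delta<1$. Suppose that*
$$
L\ge e^{C\rho(\gamma+\ln B)}\,\varepsilon^{-2}\ln(N/\delta).
$$
*Then, with probability at least $1-\delta$, Algorithm 3.1 returns exactly $K$ pairs that satisfy $|\hat f_k-f_k|\le\varepsilon\Delta$ and $|\hat b_k-b_k|\le\varepsilon$ after relabeling. In particular, its output is $\varepsilon$-accurate. Its arithmetic cost is polynomial in $N$ and $L$.*

### 3.2. Proof of Theorem 3.1

We need a standard consequence of the Montgomery–Vaughan inequality and a stability bound for MUSIC.

**Lemma 3.2** ([15]). *If $f_1,\dots,f_K$ are $\Delta'$-separated and $A=[a_m(f_1),\dots,a_m(f_K)]$, then the eigenvalues of $A^HA$ lie in $[m-1/\Delta',\,m+1/\Delta']$.*

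**Lemma 3.3.** *Let $T=n^{-1}\sum_kb_k^{2p}a_n(f_k)a_n(f_k)^H$. Given a Hermitian $\hat T$ with $\|\hat T-T\|\le\eta\le c$, the procedure in Appendix C returns exactly $K$ pairs with $|\hat f_k-f_k|\le2\eta\Delta$ and $|\hat b_k-b_k|\le C\eta B^{2p}$. Its cost is polynomial in $n$ and $1/\eta$.*

*Proof.* See Appendix C. ∎

**Estimating $\kappa$.** Put $V=B^2e^\gamma$. By Lemma 3.2,
$$
m_1(t)\le B^2(1+\rho)+\sigma\Delta\rho\le\rho V.
$$
The coefficients of $\mathcal B(w)$ are at most those of $e^w$, so (3.2) gives $m_j(t)\le j!(\rho V)^j$.

Let $\zeta\le e^{-2\rho}/2$ and $L\ge C\zeta^{-2}\ln(pn_0/\delta)$. By Chebyshev's inequality, each group mean is within $\zeta\sqrt{m_{2j}}$ of $m_j$ with probability at least $3/4$. Hoeffding's inequality and a union bound (the median-of-means argument [16]) show that, with probability at least $1-\delta$,
$$
|\hat m_j(t_s)-m_j(t_s)|\le\zeta\sqrt{m_{2j}(t_s)}\le\zeta\,j!\,(2\rho V)^j\quad\text{for all }j\le p\text{ and all }s.
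$$

Let $\hat F_t$ be $F_t$ with $m_1,\dots,m_p$ replaced by their estimates. On the disk $|w|\le1/(2V)$ we have $|\hat F_t-F_t|\le\zeta e^\rho$. Formula (3.1) gives $|\mathcal B(u)|\ge e^{-2|u|}$ for $|u|\le1/2$, so $|F_t|\ge e^{-\rho}$ on the same disk. Thus $\ln(\hat F_t/F_t)$ is analytic there and bounded by $2\zeta e^{2\rho}$. Cauchy's estimate yields
$$
\max_s|\hat\kappa(t_s)-\kappa(t_s)|\le2\zeta e^{2\rho}(6V)^p. \tag{3.4}
$$

**Deconvolution.** The sequence $w_j$ is the law of a sum of $p$ independent steps, each with law $(N-|j|)_+/N^2$. We claim that
$$
|w_{j+1}-w_j|\le N^{-2}\ \text{ for all }j,\qquad w_j\ge32^{-p}/N\ \text{ for }|j|\le2n. \tag{3.5}
$$
The first bound holds for one step and is preserved by convolution.

For the second, note that $p\lfloor N/2\rfloor\ge2n$. So there is an integer path from $0$ to $j$ with $p$ steps of size at most $N/2$. Move each intermediate point by at most $\lfloor N/8\rfloor$. This produces at least $(N/8)^{p-1}$ paths with steps of size at most $3N/4$. Each has probability at least $(4N)^{-p}$, which proves (3.5).

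The function $\kappa$ is a trigonometric polynomial of degree at most $p(N-1)$. There is therefore no aliasing in Step 3, and that step applied to $\kappa$ returns exactly $T$.

Let $g_j=\min(1,2-|j|/n)/(nw_j)$ for $|j|\le2n$, and $g_j=0$ otherwise. Put $\check g(u)=\sum_jg_je^{-i2\pi ju}$. By (3.5), $|g_j|\le32^p$ and $|g_{j+1}-g_j|\le2\cdot32^{2p}/n$. Apply the Cauchy–Schwarz inequality separately on $|u|\le1/n$ and $|u|>1/n$, and then use Parseval's identity. This gives
$$
\|\check g\|_{L^1}\le Cn^{-1/2}\|g\|_2+Cn^{1/2}\|(g_{j+1}-g_j)_j\|_2\le C\,32^{2p}.
$$
For a unit vector $x\in\mathbb C^n$,
$$
x^H(\hat T-T)x=\int_{\mathbb T}\check g(u)\,\frac1{n_0}\sum_s(\hat\kappa-\kappa)(t_s)\,|x^Ha_n(t_s+u)|^2\,du,
$$
and $n_0^{-1}\sum_s|x^Ha_n(t_s+u)|^2=1$. Hence (3.4) implies $\|\hat T-T\|\le\zeta V^{C\rho}$.

Choose $\zeta=\varepsilon V^{-C'\rho}$ with $C'$ a large absolute constant. The assumption on $L$ permits this choice. Lemma 3.3 with $\eta=c\varepsilon B^{-2p}$ completes the proof. ∎

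### 3.3. The Resolution Limit

Fix $B\ge1$ and $0\le\sigma\le N$. Let $\Delta^*(N,L)$ be the infimum of the $\Delta\le1/N$ for which some estimator is $1/100$-accurate with probability at least $3/4$ for every $\mu\in\mathcal M(\Delta,B)$.

**Corollary 3.4.** *There is a constant $C_B$, depending only on $B$, such that for $N\ge2$, $0\le\sigma\le N$, and $L\ge\max(C_B,\ln^2N)$,*
$$
\frac c{N\ln L}\le\Delta^*(N,L)\le\frac{C_B}{N\ln L}.
$$

*Proof.* Here $1\le\gamma\le\ln(e+1)$. Theorem 2.2 excludes every $\rho\ge C\ln L$. Conversely, take $\rho$ to be a small multiple of $\ln L$, depending on $B$, so that the exponential factor in Theorem 3.1 is at most $L^{1/4}$. The remaining factor $10^4\ln(4N)$ is at most $L^{3/4}$ for large $L\ge\ln^2N$. ∎

For independent circular Gaussian sources there is no such gain. If $K\ge N$ sources of equal power are equally spaced, the covariance is a multiple of the identity. A common frequency shift then leaves the law of the data unchanged, for every $L$.

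## 4. Theoretical Guarantees for SACA

### 4.1. Recovery beyond the Counting Bound

In this section $\sigma=0$. For an order $n\ge N$, SACA [1] solves
$$
\min_{T,Z}\ \frac1n\operatorname{tr}T\quad\text{subject to}\quad\begin{bmatrix}\overline T&\overline{H_l}\\H_l&T\end{bmatrix}\succeq0,\quad l=1,\dots,L. \tag{4.1}
$$
Here $T$ is an $n\times n$ Hermitian Toeplitz matrix. The first $N$ rows of $Z\in\mathbb C^{(2n-1)\times L}$ equal $[y_1,\dots,y_L]$, and $H_l$ is the $n\times n$ Hankel matrix of the $l$th column of $Z$.

An *output* of SACA is any nonnegative measure $\hat\mu$ with $T=\int a_na_n^H\,d\hat\mu$ for an optimal $T$. Every Vandermonde decomposition of an optimal $T$ gives one, and we make no assumption on the rank. Since $T=\int a_na_n^H\,d\mu$ is feasible, every output satisfies
$$
\hat\mu(\mathbb T)\le\mu(\mathbb T). \tag{4.2}
$$

**Theorem 4.1.** *Let $\sigma=0$, $N\ge2$, $\rho\ge1$, $\mu\in\mathcal M(\Delta)$, $0<\varepsilon\le1/100$, and $\lambda=\ln(\rho/\varepsilon)$. If*
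$$
n\ge C\varepsilon^{-3/2}/\Delta\qquad\text{and}\qquad\ln L\ge C\rho\lambda\min(N,\lambda),
$$
*then, with probability at least $1-\varepsilon$, every output of SACA is $\varepsilon$-accurate.*

For $\varepsilon=1/100$ and large $L$, the theorem applies with $\rho=c\ln L/(\ln\ln L)^2$. It also applies with $N=2$ and any number of frequencies.

### 4.2. Proof of Theorem 4.1

The idea is that, with many channels, some channel nearly aligns all the phases in a given frequency window. That channel forces $\hat\mu$ to carry enough mass there, while (4.2) leaves no mass to spare.

We use the matrix Fejér–Riesz theorem [17]. It states that a matrix trigonometric polynomial of degree at most $n-1$ that is positive semidefinite on $\mathbb T$ equals $PP^H$, where $P$ is a matrix polynomial in $z=e^{i2\pi f}$ of degree at most $n-1$.

**Lemma 4.2.** *Let $Q(f)=v^Ta(f)$, and let $r\ge|Q|$ be a real trigonometric polynomial of degree at most $n-1$. Then every output satisfies $|v^Ty_l|\le\int r\,d\hat\mu$ for all $l$.*

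*Proof.* Factor the $2\times2$ Hermitian matrix with diagonal entries $r$ and upper right entry $z^{1-n}Q$. Put $g_j=P_{1j}$ and $h_j=z^{n-1}\overline{P_{2j}}$. These are polynomials of degree less than $n$, and
$$
Q=\sum_jg_jh_j,\qquad r=\sum_j|g_j|^2=\sum_j|h_j|^2 .
$$
In terms of their coefficient vectors, $v^Ty_l=\sum_j\mathbf g_j^TH_l\mathbf h_j$. The constraint in (4.1) gives
$$
2|\mathbf g_j^TH_l\mathbf h_j|\le\mathbf g_j^TT\overline{\mathbf g_j}+\mathbf h_j^H\overline T\mathbf h_j=\int(|g_j|^2+|h_j|^2)\,d\hat\mu .
$$
Summing over $j$ proves the lemma. ∎

**A family of polynomials.** Let $\eta=c_0(\varepsilon/\rho)^8$, with $c_0$ a small absolute constant. Set
$$
q=2+\lceil\ln(1/\eta)\rceil,\qquad m=\max(1,\lfloor N/(2q)\rfloor),\qquad G=|D_m|^{2q},\qquad s(f)=|\sin\pi f| .
$$
Then $N/m\le\min(N,4q)$. For $t\in\mathbb T$ and $|u|\le1/(4N)$, define
$$
Q_{u,t}(f)=\tfrac12\big(1-e^{i2\pi(f-t-u)}\big)D_m(f-t)^{2q}.
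$$
This polynomial has degree at most $N-1$, and $|Q_{u,t}(f)|=s(f-t-u)G(f-t)$.

Let $\omega(f)=m^{-1}\min(1,(m|f|)^{-2})$, so that $\int\omega\le4/m^2$. From $G(f)\le\min(1,(2m|f|)^{-2q})$ and $4^{3-2q}\le\eta$ we obtain
$$
|Q_{u,t}(f)|\le\begin{cases}C\omega(f-t),&|f-t|\le2/m,\\ C\eta\,\omega(f-t),&|f-t|>2/m.\end{cases} \tag{4.3}
$$

**Aligned channels.** Define the deficit
$$
d_{u,t}=\int|Q_{u,t}|\,d\mu-\max_l\operatorname{Re}\sum_kb_ke^{i\phi_{k,l}}Q_{u,t}(f_k)=\min_l\sum_kb_k|Q_{u,t}(f_k)|(1-\cos\vartheta_{k,l}).
$$
For fixed $u,t$, the angles $\vartheta_{k,l}$ are i.i.d. uniform on $[-\pi,\pi]$.

At most $J=5\rho N/m$ frequencies lie within $2/m$ of $t$. A given channel has $|\vartheta_{k,l}|\le\pi\eta$ at all of them with probability at least $\eta^J$. The assumption on $L$ ensures that $L\ge\eta^{-J-1}$. Such a channel therefore exists except with probability $e^{-1/\eta}\le\eta$.

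By (4.3), $d_{u,t}\le C\eta\int\omega(f-t)\,d\mu(f)$ when this channel exists. The same bound without the factor $\eta$ always holds. Take expectations, integrate, and apply Markov's inequality. With probability at least $1-\varepsilon$,
$$
N\int_{|u|\le1/(4N)}\int_{\mathbb T}d_{u,t}\,dt\,du\le C\eta\,\varepsilon^{-1}m^{-2}\mu(\mathbb T). \tag{4.4}
$$
This event does not involve $\hat\mu$. From now on we assume that it holds and fix any output.

**From one-sided to two-sided bounds.** Let $\mathcal J$ be a Jackson kernel of degree at most $n-N$, where $n-N\ge n/2$. It is even and nonnegative, has integral one, and satisfies $\int|f|^2\mathcal J\le Cn^{-2}$. Put
$$
\beta=\int|\cos\pi f|\,\mathcal J(f)\,df\ge1-Cn^{-2},\qquad r_0=(s*\mathcal J)/\beta .
$$
Since $s(f-x)+s(f+x)\ge2s(f)|\cos\pi x|$, we have $r_0\ge s$. Moreover, $\int(r_0-s)\le Cn^{-2}$.

Lemma 4.2 with $r(f)=r_0(f-t-u)G(f-t)$ shows that
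$$
h_u(t):=\int|Q_{u,t}|\,d(\hat\mu-\mu)\ge-d_{u,t}-\int(r_0-s)(f-t-u)\,d\hat\mu(f).
$$
By (4.2), $\int h_u(t)\,dt\le0$. So $\|h_u\|_{L^1}$ is at most twice the integral of the negative part of $h_u$, and (4.4) gives
$$
N\int_{|u|\le1/(4N)}\|h_u\|_{L^1}\,du\le C\big(\eta\varepsilon^{-1}m^{-2}+n^{-2}\big)\mu(\mathbb T). \tag{4.5}
$$

**Inversion.** For $|f|\le1/(4N)$ we have $G(f)\ge\cos^{2q}(\pi(m-1)f)\ge1/2$. Choose a smooth $\chi\ge0$ supported on this arc with $\int\chi G=1$ and $|\chi^{(j)}|\le CN^{j+1}$ for $j\le2$. Let $\varphi\in C^2(\mathbb T)$ satisfy $|\varphi^{(j)}|\le C(\varepsilon\Delta)^{-j}$ for $j\le2$, and put $\psi_t=\varphi\,\chi(\cdot-t)$.

On $\mathbb T$ we have $s''+\pi^2s=2\pi\delta_0$. Consequently,
$$
\varphi(f)=\int\psi_t(f)G(f-t)\,dt=\frac1{2\pi}\int_{|u|\le1/(4N)}\int_{\mathbb T}(\psi_t''+\pi^2\psi_t)(t+u)\,|Q_{u,t}(f)|\,dt\,du .
$$
Also $|\psi_t''+\pi^2\psi_t|\le CN(\varepsilon\Delta)^{-2}$. Using (4.5) and $1/(m\Delta)\le4q\rho$, we get
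$$
\Big|\int\varphi\,d(\hat\mu-\mu)\Big|\le C\big(\eta q^2\rho^2\varepsilon^{-3}+(\varepsilon\Delta n)^{-2}\big)\mu(\mathbb T)\le\frac\varepsilon2\mu(\mathbb T). \tag{4.6}
$$
The last step uses $\eta q^2\le C\sqrt\eta$, the smallness of $c_0$, and the assumption on $n$.

Finally, take smooth bumps $0\le\varphi_k\le1$ of a common shape, supported in $I_k$, with $\varphi_k(f_k)=1$. Apply (4.6) to $\sum_k\pm\varphi_k$ with suitable signs to obtain
$$
\sum_k\Big|\int\varphi_k\,d\hat\mu-b_k\Big|\le\frac\varepsilon2\mu(\mathbb T).
$$
Together with (4.2), this gives $\int(1-\sum_k\varphi_k)\,d\hat\mu\le\frac\varepsilon2\mu(\mathbb T)$. The left side of (2.1) is at most the sum of these two quantities, completing the proof. ∎

### 4.3. Can SACA Use Fewer Channels?

At high accuracy, the condition on $\ln L$ in Theorem 4.1 is necessary up to a constant factor.

**Theorem 4.3.** *Let $\sigma=0$, $N\ge2$, and $K=\rho N$ with an integer $\rho\ge\rho_0$. Let $\mu=\sum_{k=1}^K\delta_{k/K}$, $0<\varepsilon\le K^{-2}$, and $\lambda=\ln(\rho/\varepsilon)$. If $\ln L\le c\rho\lambda\min(N,\lambda)$, then, with probability at least $1/2$, SACA has no $\varepsilon$-accurate output at any order $n$.*

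*Proof.* See Appendix D. ∎

For this signal, with $N$ and $\rho$ fixed and $n$ large enough, the accuracy of SACA is therefore $L^{-\Theta(1/K)}$ as $L\to\infty$. That of Algorithm 3.1 is $O(L^{-1/2})$.

## 5. Conclusion

For CA sinusoids with independent uniform phases, the counting bound (1.2) does not limit frequency estimation. Under the assumptions of Corollary 3.4, additional channels improve the resolution by a factor of order $\ln L$, and no estimator does better in the worst case. Without noise, SACA achieves this gain up to a factor $O((\ln\ln L)^2)$.

We have not determined whether the factor $\ln N$ in Theorem 3.1 is necessary, or whether SACA loses a power of $\ln\ln L$ at fixed accuracy. The behavior of the denoising version of SACA in this regime also remains open.

## Appendix A. Proof of Lemma 2.3

We regard $\mathbb C^N$ as a real space of dimension $2N$. Put $g=G/\sqrt N$ and
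$$
X_k=\frac{\partial g}{\partial\phi_k}=\frac{ie^{i\phi_k}a(f_k)}{\sqrt N},\qquad\Gamma=\sum_kX_k\langle X_k,\cdot\rangle .
$$
The vectors $X_k$ of one comb form a complex orthonormal basis. Thus $\Gamma=P_1+\dots+P_{14}$, where the $P_j$ are independent orthogonal projections onto subspaces $U_j\mathbb R^N$ with $U_j$ unitary. For $A\succeq0$, let $E_\tau(A)$ be its spectral projection for $[0,\tau]$.

**Two combs.** We claim that
$$
\mathbb E\,E_\tau(P_1+P_2)\preceq\sqrt{2\tau}\,I. \tag{A.1}
$$
Every unitary $U$ factors as $O_1\operatorname{diag}(e^{i\theta_j})O_2$ with $O_1,O_2$ real orthogonal. This follows by simultaneously diagonalizing the commuting real and imaginary parts of $UU^T$. Applying it to $U_1^HU_2$ gives a complex orthonormal basis $u_j$ with
$$
U_1\mathbb R^N=\bigoplus_j\mathbb Ru_j,\qquad U_2\mathbb R^N=\bigoplus_j\mathbb Re^{i\theta_j}u_j.
$$
On the plane $\mathbb Cu_j$, the eigenvalues of $P_1+P_2$ are $1\pm|\cos\theta_j|\ge\frac12\sin^2\theta_j$. Hence $E_\tau(P_1+P_2)$ is dominated by the projection onto the planes with $\sin^2\theta_j\le2\tau$.

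Now add one independent uniform angle to all phases of the second comb. This preserves their law, keeps the basis $u_j$ valid, and makes each $\theta_j$ uniform. Averaging over this angle proves (A.1).

**Fourteen combs.** Let $A,A'\succeq0$, and write $E=E_{16\tau}(A)$ and $E'=E_{16\tau}(A')$. A unit vector $x$ in the range of $E_\tau(A+A')$ satisfies $\|x-Ex\|\le1/4$ and $\|x-E'x\|\le1/4$. Therefore $\|EE'x\|\ge1/2$. Summing the squares over an orthonormal basis of that range gives
$$
\operatorname{tr}E_\tau(A+A')\le4\operatorname{tr}(EE').
$$
If $A'$ comes from two combs independent of $A$, then (A.1) yields
$$
\mathbb E\operatorname{tr}E_\tau(A+A')\le4\sqrt{32\tau}\;\mathbb E\operatorname{tr}E_{16\tau}(A).
$$
Start from $A=0$ and apply this seven times. We obtain $\mathbb E\operatorname{tr}E_\tau(\Gamma)\le\min(2N,CN\tau^{7/2})$. Thus $\Gamma$ is almost surely invertible, and
$$
\mathbb E\operatorname{tr}\Gamma^{-3}=3\int_0^\infty\tau^{-4}\,\mathbb E\operatorname{tr}E_\tau(\Gamma)\,d\tau\le CN. \tag{A.2}
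$$

**Integration by parts.** For $\tau>0$, let $\Theta=(\Gamma+\tau I)^{-1}$ and $\xi_k=\langle X_k,\Theta v\rangle$. Write $\partial_k=\partial/\partial\phi_k$. Integration by parts on the torus of phases gives
$$
\mathbb E\langle\nabla h(g),\Gamma\Theta v\rangle=-\mathbb E\Big[h(g)\sum_k\partial_k\xi_k\Big]. \tag{A.3}
$$
Two more integrations by parts give
$$
\mathbb E\Big(\sum_k\partial_k\xi_k\Big)^2=\mathbb E\sum_{j,k}\partial_j\xi_k\,\partial_k\xi_j\le\mathbb E\sum_{j,k}(\partial_j\xi_k)^2=:\mathcal I(v).
$$

The real quadratic form $\mathcal I$ is invariant under $v\mapsto iv$, which corresponds to adding $\pi/2$ to every phase. It is therefore Hermitian. It is also invariant under the unitary $\operatorname{diag}(a(1/N))$, which permutes the vectors $a(f_k)$ within each comb. This unitary has distinct eigenvalues, so
$$
\mathcal I(v)=\sum_{j=1}^N\iota_j|v_j|^2\le\|v\|_\infty^2\sum_j\iota_j,\qquad\iota_j\ge0. \tag{A.4}
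$$

It remains to bound the trace of $\mathcal I$. Since $\partial_jX_j=iX_j$,
$$
\partial_j\xi_k=\delta_{jk}\langle iX_j,\Theta v\rangle-\langle X_k,\Theta(iX_j)\rangle\langle X_j,\Theta v\rangle-\langle X_k,\Theta X_j\rangle\langle iX_j,\Theta v\rangle .
$$
Define
$$
\nu_p(j)=\tfrac12\big(\langle X_j,\Theta^pX_j\rangle+\langle iX_j,\Theta^p(iX_j)\rangle\big).
$$
These are the moments of a probability measure on $[0,\infty)$, so $\nu_1\nu_2\le\nu_3$ and $\nu_2\le1+\nu_3$. We also have $\sum_k\langle X_k,\Theta x\rangle^2\le\langle x,\Theta x\rangle$ for every $x$. Summing over $k$ and over a real orthonormal basis of vectors $v$, we find
$$
\sum_v\sum_k(\partial_j\xi_k)^2\le6\nu_2(j)+12\nu_1(j)\nu_2(j)\le6+18\nu_3(j).
$$
The vectors $X_j,iX_j$ of one comb form a real orthonormal basis, so $\sum_j\nu_3(j)=7\operatorname{tr}\Theta^3$. By (A.2), $\sum_j\iota_j\le CN$ uniformly in $\tau$.

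Let $\tau\to0$ in (A.3). Dominated convergence and (A.4) give $|\mathbb E\,\partial_vh(g)|\le C\sqrt N\|h\|_\infty\|v\|_\infty$. Rescaling from $g$ to $G=\sqrt Ng$ proves the lemma. ∎

## Appendix B. Proof of Lemma 2.4

For $|x|<J+1$, the product formula for the sine gives
$$
P(x):=\pi x\prod_{j=1}^J\Big(1-\frac{x^2}{j^2}\Big)=E(x)\sin\pi x,\qquad E(x)=\prod_{j>J}\Big(1-\frac{x^2}{j^2}\Big)^{-1}.
$$
The power series of $E$ is even and has nonnegative coefficients. Let $E_J$ be its part of degree at most $J$. Then $0<E_J\le E$ and $E-E_J\le xE'/J$ on this interval. For $|x|\le J/3$ it follows that
$$
1-\frac{E_J}E\le\frac1J\sum_{j>J}\frac{2x^2}{j^2-x^2}\le\frac{9x^2}{4J^2}\le\frac14. \tag{B.1}
$$

The equation $P=\pm E_J/2$ is equivalent to $\sin\pi x=\pm E_J/(2E)$. By the intermediate value theorem it has a root $x_k^\pm\in[k-\frac16,k+\frac16]$ for each $|k|\le J$. These are all the roots of the polynomial $P\mp E_J/2$, which has degree $2J+1$.

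The two polynomials have the same coefficients in degrees $J+1,\dots,2J+1$. Their roots therefore have the same first $J$ elementary symmetric functions, which proves the second statement.

If $|k|\le J/3-1/6$, then (B.1) gives $\sin\pi x_k^+-\sin\pi x_k^-\ge3/4$. Hence $|x_k^+-x_k^-|\ge3/(4\pi)>1/5$. There are at least $(2J-4)/3\ge(2J+1)/4$ such indices when $J\ge10$. ∎

## Appendix C. Proof of Lemma 3.3

Let $U=n^{-1/2}[a_n(f_1),\dots,a_n(f_K)]$, and let $\Pi$ be the projection onto its range. By Lemma 3.2, the eigenvalues of $U^HU$ lie in $[7/8,9/8]$. So $T=U\operatorname{diag}(b_k^{2p})U^H$ has $K$ eigenvalues of size at least $7/8$, and its other eigenvalues vanish.

The spectral projection $\hat\Pi$ of $\hat T$ for $(1/2,\infty)$ thus has rank $K$. Since $(I-\Pi)\hat T=(I-\Pi)(\hat T-T)$, we have $\|\hat\Pi-\Pi\|=\|(I-\Pi)\hat\Pi\|\le2\eta$. Let $d(f)=n^{-1/2}\|(I-\Pi)a_n(f)\|$, and define $\hat d$ likewise with $\hat\Pi$. Then $|\hat d-d|\le2\eta$, and $d$ is $2\pi n$-Lipschitz.

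Let $f_k$ be a frequency nearest to $f$, and suppose that $u=|f-f_k|>0$. We claim that
$$
d(f)\ge\min(4u/\Delta,\,1/4). \tag{C.1}
$$
The set $\{f\}\cup\{f_j:j\ne k\}$ is $\Delta/2$-separated. By Lemma 3.2, there is a polynomial in $e^{i2\pi x}$ of degree less than $n/2$ that equals one at $f$ and vanishes at these $f_j$, with coefficient norm at most $2/\sqrt n$.

Multiply it by $1-e^{i2\pi q(x-f_k)}$, where $q=\min(n/2,\lfloor1/(2u)\rfloor)$. The product has degree less than $n$, vanishes at every $f_j$, and has coefficient norm at most $4/\sqrt n$. Hence $d(f)\ge\frac12\sin\pi qu\ge qu$, which proves (C.1).

To estimate the frequencies, evaluate $\hat d$ on a grid of spacing at most $\eta/(2\pi n)$ and keep the points where $\hat d\le3\eta$. The grid point nearest to each $f_k$ is kept. By (C.1), every kept point lies within $2\eta\Delta$ of a true frequency. A maximal $\Delta/2$-separated subset of the kept points thus contains exactly one estimate $\hat f_k$ of each frequency.

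To estimate the amplitudes, form $\hat U$ from the $\hat f_k$. With $\Lambda=\operatorname{diag}(0,\dots,n-1)$,
$$
\hat U=\sum_{j\ge0}\frac{(2\pi i)^j}{j!}\Lambda^jU\operatorname{diag}(\hat f_k-f_k)^j,
$$
so $\|\hat U-U\|\le C\eta$. The matrix $Y=\hat U^\dagger\hat T(\hat U^\dagger)^H$ is therefore within $C\eta B^{2p}$ of $\operatorname{diag}(b_k^{2p})$. Taking $\hat b_k=\max(1,Y_{kk})^{1/(2p)}$ completes the proof. ∎

## Appendix D. Proof of Theorem 4.3

Put $\lambda_0=\ln(1/\varepsilon)$. Then $2\ln K\le\lambda_0\le\lambda\le2\lambda_0$, so $\lambda_0$ is large when $\rho_0$ is large.

Call a channel *extreme* if every representation $y_l=\sum_ks_k'a(k/K)$ has $\max_k|s_k'|\ge1-\varepsilon$. If no channel is extreme, there is a $\beta<1-\varepsilon$ such that every channel has a representation with all $|s_k'|\le\beta$. Then $T=\beta\sum_ka_n(k/K)a_n(k/K)^H$ is feasible in (4.1), because each block matrix is a sum of congruences of the matrices
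$$
\begin{bmatrix}\beta&\overline{s_k'}\\s_k'&\beta\end{bmatrix}\succeq0 .
$$
Every output then has mass less than $(1-\varepsilon)K$ and violates (2.1). It suffices to bound the probability that one channel is extreme.

Let $s_k=e^{i\phi_{k,l}}$ for an extreme channel. By duality between $\ell_\infty$ and $\ell_1$, there is a $Q=v^Ta$ with $\sup|Q|=1$ and
$$
\operatorname{Re}\sum_ks_kQ(k/K)\ge(1-\varepsilon)\sum_k|Q(k/K)|.
$$
Each term $|Q(k/K)|-\operatorname{Re}(s_kQ(k/K))$ is then at most $\varepsilon K\le\sqrt\varepsilon$. Hence
$$
|\operatorname{Im}(s_kQ(k/K))|\le\sqrt2\,\varepsilon^{1/4}\qquad\text{for all }k. \tag{D.1}
$$

By Bernstein's inequality, $|Q(t)|\ge1/2$ at some $t\in K^{-1}\mathbb Z$. Let $W=\min(N,\lfloor c_2\lambda_0\rfloor)$ with $c_2$ a small constant, and put $g(z)=Q(t+zW/N)$. Bernstein's inequality also gives $|g^{(j)}|\le(2\pi W)^j$ on $\mathbb R$. The points $z_j=j/(\rho W)$, $0\le j<\rho W$, correspond to distinct true frequencies.

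**Many values of $g$ are not small.** Let $d=C_2W$, with $C_2$ a large integer. The Taylor polynomial $P$ of $g$ at zero of degree $d$ is within $100^{-d}$ of $g$ on $[0,1]$. Suppose that $|g(z_j)|\le100^{-d}$ for at least half of the points. For $\rho\ge4C_2$, we can choose $d+1$ of these points with gaps at least $1/(8d)$. Lagrange interpolation then gives
$$
\tfrac12\le|P(0)|\le2\cdot100^{-d}\sum_{j=0}^d\frac{(8d)^d}{j!(d-j)!}\le2\Big(\frac{16e}{100}\Big)^d,
$$
a contradiction. For small $c_2$, at least half of the points thus have $|g(z_j)|>100^{-d}\ge2\varepsilon^{1/8}$.

**A union bound.** The possible vectors $(g(z_j))_j$ have a deterministic $\varepsilon$-net in the maximum norm of size at most $e^{C\lambda_0W}$. If $W=N$, round the $N$ Fourier coefficients of $g$. If $W<N$, then $W\ge c_2\lambda_0/2$, and it suffices to round the first $O(\lambda_0)$ Taylor coefficients, each of which is bounded by $e^{2\pi W}$.

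By (D.1), some net vector $(p_j)$ satisfies
$$
|p_j|\ge\varepsilon^{1/8},\qquad|\operatorname{Im}(s_{Kt+j}\,p_j)|\le2\varepsilon^{1/4}
$$
at $\rho W/2$ or more indices, where $Kt+j$ is taken modulo $K$. For fixed $t$ and a fixed net vector, these events are independent and each has probability at most $2\varepsilon^{1/8}$. A channel is therefore extreme with probability at most
$$
Ke^{C\lambda_0W}2^{\rho W}(2\varepsilon^{1/8})^{\rho W/2}\le e^{-\rho\lambda_0W/32}
$$
for large $\rho_0$. Since $W\ge c\min(N,\lambda)$, a union bound over the $L$ channels completes the proof. ∎
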